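# How to Choose Many Components at Once: Contextual Bandits under Topkis's Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker observes a context, sets each of $n$ components to one of $K$ levels, and sees one noisy, bounded penalty. We assume the hypotheses of Topkis's monotonicity theorem: the expected penalty is submodular in the action and has decreasing differences between context and action. For scalar contexts drawn i.i.d. from an unknown distribution, we obtain regret $\widetilde O(n^7\sqrt{KT})$ against every fixed policy. No continuity is needed, and the penalties may be chosen by an adaptive adversary who does not see the current context. Up to logarithms, the dependence on $K$ and $T$ is that of one component with no context. Each round solves a convex program of polynomial size. For actions in $[0,1]^n$, penalties that are one-sided Lipschitz in the action, and i.i.d. contexts in $[0,1]^d$, the minimax exponent of $T$ is $(d+1)/(d+2)$ for every $n$. When $d\ge2$, this last result assumes a bounded context density or penalties that are Lipschitz in the context.

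## 1. Introduction

Gong and Johnson model the packaging of meal kits as a contextual bandit in which stronger packaging is worth more for harder shipments. They show that this order structure allows regret of order $\sqrt T$, up to logarithms and a polynomial in the number of actions. Their model ranks all packages on a single scale of strength.

A package, however, has several components, as do most operational decisions. With $n$ components and $K$ levels there are $K^n$ actions, and typically no ranking of them preserves the order structure. The standard theory for such decisions is monotone comparative statics (Topkis 1978). If the components complement one another and the context, then every component of the optimal action rises with the context. We ask whether these same hypotheses make the optimal policy easy to learn.

### 1.1. Contributions

For i.i.d. scalar contexts, they do. Theorem 1 gives regret $\widetilde O(n^7\sqrt{KT})$ with an unknown context distribution and adversarial penalties. Theorems 2 and 3 determine the minimax exponent for continuous actions, under the regularity conditions stated there. The exponent does not depend on $n$, and convexity is not needed.

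These rates do not come from binning the contexts. Even with $\sqrt{KT}$ regret for the problem without contexts, $M$ separate bins would give the bound $\sqrt{MKT}+T/M$. This is of order $T^{2/3}$ for fixed $K$ and $T^{3/4}$ for continuous actions, where we obtain $T^{1/2}$ and $T^{2/3}$.

We instead treat the context as one more coordinate of a lattice, whose marginal distribution the learner can neither choose nor know. The main step constructs a lower bound on the penalty that can be estimated with variance nearly linear in $K$. The exploration used to estimate it preserves every marginal, and its cost is covered by the lower bound itself.

### 1.2. Related Literature

*Ordered contexts.* Gong and Johnson is the closest work. Besides their elimination algorithm, they give an $\widetilde O(K\sqrt T)$ EXP4 baseline for $n=1$, which needs Hölder continuity but allows adversarial contexts. They also prove the rate $T^{2/3}$ for a scalar action with convex penalties that are Lipschitz in the context. Kumar et al. (2024) use the concavity of monotone bidding policies in quantile coordinates. Balseiro et al. (2019) and Schneider and Zimmert (2023) obtain $\widetilde O(\sqrt{KT})$ regret with $K$ actions when the chosen action's loss is revealed at every context. We observe it only at the current context. Under Lipschitz continuity alone, the minimax exponent is $(d+n+1)/(d+n+2)$ (Slivkins 2014).

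*Submodular minimization.* We use the greedy lower bound of Edmonds (1970) and Lovász (1983), developed on products of chains by Bach (2019). Hazan and Kale (2012) study the bandit problem for set functions. Without contexts, the convex extension reduces our problem to bandit convex optimization in dimension $n(K-1)$. The bound of Bakhtiari et al. (2026) then gives $\widetilde O((nK)^{3/2}\sqrt T)$, which is better than ours in $n$ and worse in $K$.

*Borrowed ideas.* Lemma 2 adapts the cut approximation of Devanur et al. (2013) to products of chains. Lemma 4 uses random hierarchical partitions in the manner of Bartal (1996) and Arora (1998). Learning on a surrogate loss follows Bubeck et al. (2017), and subtracting a bonus to control estimation error goes back to Auer et al. (2002).

## 2. Model and Main Results

The action set is $\mathcal A=[K]^n$ with $K\ge2$, or $\mathcal A=[0,1]^n$. Contexts $x_t\in[0,1]^d$ are i.i.d. with unknown law $\mu$. Both sets are ordered coordinatewise.

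In round $t$, the environment first chooses a measurable expected penalty $\ell_t:[0,1]^d\times\mathcal A\to[0,1]$, possibly depending on all earlier rounds. Then $x_t$ is drawn independently and revealed. The learner chooses $a_t$ and observes only $L_t\in[0,1]$, whose conditional mean is $\ell_t(x_t,a_t)$. We define

$$\mathrm{Regret}(T)=\sup_{\pi}\ \mathbb E\sum_{t=1}^T\big[\ell_t(x_t,a_t)-\ell_t(x_t,\pi(x_t))\big],$$

where $\pi$ ranges over all measurable policies. If $\ell_t$ does not vary with $t$, the benchmark is the optimal action at each context. The notation $\widetilde O$ hides powers of $\log(nKT)$.

**ASSUMPTION 1 (Submodularity).** *For all $t,x,a,a'$, we have $\ell_t(x,a\vee a')+\ell_t(x,a\wedge a')\le\ell_t(x,a)+\ell_t(x,a')$.*

**ASSUMPTION 2 (Decreasing differences).** *For all $t$ and $a\le a'$, the difference $\ell_t(x,a')-\ell_t(x,a)$ is nonincreasing in $x$.*

For example, let $x$ be the value of a shipment and $g_t(a)$ the probability that some component falls below its random required level. After scaling, $x\,g_t(a)$ plus arbitrary separate component costs satisfies both assumptions. Assumption 1 is vacuous when $n=1$.

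**THEOREM 1.** *Let $d=1$ and $\mathcal A=[K]^n$. Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)=\widetilde O\big(n^7\sqrt{KT}\big)$$

*for every $T$. Each round requires one convex program of size $\mathrm{poly}(n,K,T)$ and polynomially many further arithmetic operations.*

A penalty that depends only on $a_1$ satisfies both assumptions, so $\Omega(\sqrt{KT})$ regret is unavoidable for $T\ge K$ (Auer et al. 2002). Neither assumption can be dropped. Without the first, the model contains every $K^n$-armed bandit. Without the second, Gong and Johnson's Theorem 4 gives regret $\Omega(T^{2/3})$ with two actions.

**THEOREM 2.** *Let $\mathcal A=[0,1]^n$ and let Assumptions 1 and 2 hold. Suppose that $\ell_t(x,a')\le\ell_t(x,a)+C\|a'-a\|_\infty$ whenever $a\le a'$. If $d\ge2$, suppose also that $\mu$ has density at most $C$, or that every $\ell_t$ is $C$-Lipschitz in $x$. Then an algorithm that knows $T$ has regret $\widetilde O_{d,C}(n^7T^{(d+1)/(d+2)})$.*

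**THEOREM 3.** *For $\mathcal A=[0,1]^n$, every algorithm has regret $\Omega_d(T^{(d+1)/(d+2)})$ on some instance with uniform contexts and a time-invariant penalty that satisfies Assumptions 1 and 2 and is $O(1)$-Lipschitz in $(x,a)$.*

## 3. The Algorithm

### 3.1. Epochs and Cells

The epoch of length $\tau=2^k$ consists of rounds $\tau,\dots,2\tau-1$. If $\tau<\max\{K,\tau_0\}$, for a large absolute constant $\tau_0$, the learner acts arbitrarily. Otherwise let $M$ be the least power of two with $M\ge\sqrt{\tau/K}$. Sort the $\tau-1$ earlier contexts and cut at the ranks $\tau/M,2\tau/M,\dots$ to form $M$ ordered cells. All ties between contexts are broken by independent uniform variables.

From now on $x,y\in[M]$ denote cells. Let $\mu_x$ be the probability of cell $x$, let $\xi_x=M\mu_x-1$, and let $f_t(x,a)$ be the conditional mean of $\ell_t(\cdot,a)$ on cell $x$. Write $\mathcal Z=[M]\times[K]^n$, with the context as coordinate $0$. For $g:[M]\to\mathbb R$, extended by $g(0)=g(M+1)=0$, define

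$$\|g\|=\frac1M\sum_x|g(x)|+\frac1K\sum_{x=0}^M|g(x+1)-g(x)|.$$

Set $\varepsilon=C_0\sqrt{K\log\tau/\tau}$ for a large absolute constant $C_0$.

**LEMMA 1.** *Each $f_t$ is submodular on $\mathcal Z$. With probability at least $1-1/\tau$,*

$$\max_x|\xi_x|\le1\qquad\text{and}\qquad\Big|\frac1M\sum_x\xi_xg(x)\Big|\le\varepsilon\|g\|\quad\text{for all }g.\tag{1}$$

*Given any history before the epoch for which (1) holds, some nondecreasing $\pi^*:[M]\to[K]^n$ has expected penalty over the epoch at most $2\tau/M$ above that of any fixed policy.*

We use the following parameters:

$$m=n+1,\quad\delta=\tau^{-5},\quad\kappa=\frac1{8m^2},\quad D=48m^4,\quad R=\Big\lceil\log_2\frac{8mD}{\delta}\Big\rceil,\quad\Lambda=12m^2DR^2,$$

$$\beta=\frac1{12\Lambda},\quad\alpha=\frac{\kappa\beta}4,\quad J=17nKR,\quad W=4RJ,\quad\eta=\frac1{4mMW}.$$

### 3.2. Greedy Lower Bounds

A *step* $e=(i,b)$, with $b\ge2$, raises coordinate $i$ to level $b$. Its indicator is $\chi_e(z)=\mathbf 1\{z_i\ge b\}$. We add two formal steps $\bot$ and $\top$, with $\chi_\bot=1$ and $\chi_\top=0$, and regard them as the first and last steps of every coordinate.

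An ordering of steps is *admissible* if it respects the order within each coordinate. Taking the steps in such an order traces a chain from the bottom of $\mathcal Z$ to the top. For $f:\mathcal Z\to\mathbb R$, the *greedy function* of the ordering is

$$\psi=f(\text{bottom})+\sum_{e\ne\bot,\top}(\text{increment of }f\text{ along the chain at }e)\,\chi_e.$$

It is linear in $f$, is a sum of functions of one coordinate, and equals $f$ on the chain.

**LEMMA 2.** *Let $f$ be submodular and fix an admissible ordering. There are weights $w(e,e')\ge0$ such that the functions*

$$\Gamma_{ij}=\sum w(e,e')(1-\chi_e)\chi_{e'}$$

*satisfy $0\le\Gamma_{ij}\le f-\psi\le2\sum_{k<l}\Gamma_{kl}$ for all $i<j$. The sum defining $\Gamma_{ij}$ runs over pairs of nonformal steps, one in coordinate $i$ and one in coordinate $j$, named so that $e$ precedes $e'$.*

### 3.3. Local Distributions and Layers

A *$k$-local distribution* $P$ is a consistent family of marginals on all sets of at most $k$ coordinates. It gives a well-defined mean $\langle P,g\rangle$ to every sum $g$ of functions of at most $k$ coordinates. Put

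$$q_e=P(\chi_e=0),\qquad\rho_P(e,e')=P(\chi_e\ne\chi_{e'}).$$

Then $\rho_P(e,e')\ge|q_e-q_{e'}|$, with equality within a coordinate. For $k\ge3$, $\rho_P$ satisfies the triangle inequality. Also,

$$\langle P,(1-\chi_e)\chi_{e'}\rangle=\tfrac12\big(\rho_P(e,e')+q_e-q_{e'}\big).\tag{2}$$

Write $Q\preceq P$ if $Q$ is a genuine distribution on $\mathcal Z$ with the same one-coordinate marginals as $P$ and with $\rho_Q\le\rho_P$. This relation is preserved by taking the same mixture on both sides. The *comonotone* distribution $P^\uparrow$ sets $\chi_e=\mathbf 1\{U>q_e\}$ for a single uniform $U$, and satisfies $P^\uparrow\preceq P$. For a given submodular $f$, define

$$F(P)=\langle P^\uparrow,f\rangle,\qquad V(P)=\max_{Q\preceq P}\langle Q,f\rangle.$$

The learner maintains a 6-local $P$ with uniform context marginal, whose marginals on at most four coordinates have all entries at least $\delta$. For each ordered pair $i\ne j$, define the *depth* of $z$ as $P(\{z':z'_i<z_i,\ z'_j>z_j\})$. A *layer* of the pair is a nonempty set consisting of all points with depth zero, or of all points with depth in one interval $(2^{-s-1},2^{-s}]$.

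Each pair has at most $R$ layers, and they partition $\mathcal Z$. Index the layers of all pairs as $A_\theta$, and set $\nu_0=1/(m(m-1))$. Let $P_\theta$ be $P$ conditioned on $A_\theta$, which is a 4-local distribution.

**LEMMA 3.** *For every submodular $f$,*

$$\nu_0\sum_\theta P(A_\theta)F(P_\theta)\ge F(P)+2\kappa\big(V(P)-F(P)\big),\qquad\nu_0\sum_\theta P(A_\theta)V(P_\theta)\le V(P).$$

### 3.4. Blocks and Tours

Fix a layer $\theta$, and let $q$ and $\rho$ refer to $P_\theta$. Sorting the steps by $q$ would give a greedy function with mean $F(P_\theta)$, but its value at a typical point may involve too many values of $f$ to estimate. We use a shorter route through the steps.

A *block* $B$ is an interval of cells. It is *wide* if it has more than one cell. In a partition into blocks, let $e_B^-$ be the step that enters $B$ and $e_B^+$ the step that leaves it, using $\bot$ and $\top$ at the two ends. The interval $I_B=[q_{e_B^-},q_{e_B^+}]$ has length $P_\theta(B)$. The *coarse steps* are these boundaries together with the action steps.

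**LEMMA 4.** *One can construct the following in polynomial time.*

*(a) A partition into at most $J$ blocks such that $\operatorname{dist}(q_e,I_B)\ge P_\theta(B)$ for every wide block $B$ and every nonformal action step $e$.*

*(b) A random admissible ordering $\bot=e_0,e_1,\dots,e_{N+1}=\top$ of the coarse steps, called the tour, which has polynomially many outcomes and two properties:*

- *(i) If $e$ precedes $e'$, then $\rho(e,e')\ge D(q_e-q_{e'})$.*
- *(ii) The expected $\rho$-length of the tour between any $e$ and $e'$ is at most $\Lambda\rho(e,e')$.*

After step $e_k$, the tour is at a block $B_k$ and an action $b_k$. Let $b_B^-$ and $b_B^+$ be its first and last actions in block $B$. Let $r_B$ be the context marginal of $P_\theta$ conditioned on $B$, or the uniform law on $B$ if $P_\theta(B)=0$. Independently draw a representative $x_B\sim r_B$ for each block.

Extend the tour to all steps as follows. Insert the interior context steps of $B$ up to $x_B$ immediately after $e_B^-$, and the remaining ones immediately before $e_B^+$. For $y\in B$, put $b(y)=b_B^-$ if $y\le x_B$ and $b(y)=b_B^+$ otherwise. The greedy function of the extended tour is

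$$\psi_\theta(y,a)=\sum_{k=0}^Nf(x_{B_k},b_k)\,(\chi_{e_k}-\chi_{e_{k+1}})(y,a)+f(y,b(y))-f(x_B,b(y)),\qquad y\in B.\tag{3}$$

Indeed, both sides have the same increment at every action step, and both equal $f$ at the chain point $(y,b(y))$. The last two terms cancel unless $B$ is wide.

Define the exploration measure

$$E_\theta(x,a)=\mathbb E\sum_{k=0}^N\rho(e_k,e_{k+1})\,r_{B_k}(x)\,\mathbf 1\{a=b_k\}.$$

Let $Q_\theta$ be $\beta E_\theta$ plus the comonotone measure whose one-coordinate marginals are those of $P_\theta$ minus those of $\beta E_\theta$.

**LEMMA 5.** *The distribution $Q_\theta$ is well defined, $Q_\theta\preceq P_\theta$, and $E_\theta(B)\le\Lambda P_\theta(B)$ for each block. For every submodular $f$ and every extended tour,*

$$F(P_\theta)-\langle P_\theta,\psi_\theta\rangle\le\kappa\big(V(P_\theta)-\langle P_\theta,\psi_\theta\rangle\big).$$

The surrogate penalty and the distribution of play are

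$$G^f=\nu_0\sum_\theta\mathbf 1_{A_\theta}\,\mathbb E\psi_\theta,\qquad Q=(1-\kappa)P^\uparrow+\kappa\nu_0\sum_\theta P(A_\theta)Q_\theta.$$

The distribution $Q$ does not depend on $f$, and its context marginal is uniform.

**LEMMA 6.** *For every submodular $f$, we have $G^f\le f$ pointwise and $\langle Q,f\rangle\le\langle P,G^f\rangle$.*

*Proof of Lemma 6.* The first claim follows from Lemma 2. Write $F=F(P)$, $V=V(P)$ and $g=\langle P,G^f\rangle$. Averaging Lemma 5 over tours and layers, and applying Lemma 3, gives $F+2\kappa(V-F)-g\le\kappa(V-g)$. Thus $(1-\kappa)(g-F)\ge\kappa(V-F)\ge0$, and so $g\ge F+\kappa(V-F)$. Since $\nu_0\sum_\theta P(A_\theta)Q_\theta\preceq P$, we also have $\langle Q,f\rangle\le F+\kappa(V-F)$. □

### 3.5. Probes

We estimate $G^f$ term by term. A *block probe* $\omega$ has a weight $\nu_\omega$, an action $b_\omega$, a context law $r_\omega$, and functions $c_{\omega,x}$ and $h_\omega$ of the point $(y,a)$. For each layer $\theta$ and each outcome of its tour, create the following probes. Each has weight $\nu_0$ times the probability of the outcome.

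| Source | $b_\omega$ | $r_\omega$ | $c_{\omega,x}$ | $h_\omega$ |
|---|---|---|---|---|
| position $k$ | $b_k$ | $r_{B_k}$ | $\mathbf 1_{A_\theta}(\chi_{e_k}-\chi_{e_{k+1}})$ | $\mathbf 1_{A_\theta}\mathbf 1\{\chi_{e_k}\ne\chi_{e_{k+1}}\}$ |
| wide block $B$ | $b_B^-$ | $r_B$ | $-h_\omega\mathbf 1\{y\le x\}$ | $\mathbf 1_{A_\theta}\mathbf 1\{y\in B\}$ |
| wide block $B$ | $b_B^+$ | $r_B$ | $-h_\omega\mathbf 1\{y>x\}$ | $\mathbf 1_{A_\theta}\mathbf 1\{y\in B\}$ |

The functions of each probe depend on at most four coordinates. We have $|c_{\omega,x}|\le h_\omega$, the value $c_{\omega,x}(y,a)$ is monotone in $x$, and $\sum_\omega\nu_\omega\le R(nK+3J)\le W$.

Put $v_\omega=\langle P,h_\omega\rangle$ and $p_\theta(x)=P(A_\theta\mid z_0=x)$. Let $\lambda_\theta(b\mid y)$ be the probability that $b(y)=b$ when $y$ lies in a wide block, and zero otherwise. By (3), $G^f=G_1^f+G_2^f$, where

$$G_1^f=\sum_\omega\nu_\omega\sum_xr_\omega(x)f(x,b_\omega)c_{\omega,x},\qquad G_2^f(y,a)=\nu_0\sum_\theta\mathbf 1_{A_\theta}(y,a)\sum_b\lambda_\theta(b\mid y)f(y,b).\tag{4}$$

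We call the pairs $(\theta,b)$ *point probes*.

By Lemma 4(a), the first and last tour positions in a wide block $B$ have $\rho(e_k,e_{k+1})\ge P_\theta(B)$. Hence, for a fixed layer, each row of the table contributes at most $\nu_0P(A_\theta)E_\theta(x,a)$ to $\sum_\omega\nu_\omega v_\omega r_\omega(x)\mathbf 1\{a=b_\omega\}$. The same bound holds for $\nu_0p_\theta(x)\lambda_\theta(a\mid x)/M$.

Since $4\alpha=\kappa\beta$, these four measures, multiplied by $\alpha$, fit inside the second term of $Q$. We can therefore sample $Q(\cdot\mid x)$ so that the draw is

- $b_\omega$, marked as block probe $\omega$, with probability $\alpha\nu_\omega v_\omega Mr_\omega(x)$;
- $b$, marked as point probe $(\theta,b)$, with probability $\alpha\nu_0p_\theta(x)\lambda_\theta(b\mid x)$;
- unmarked with the remaining probability, which is at least $1-\kappa$.

To keep the estimates bounded, we move a further probability $2\eta\nu_\omega Mr_\omega(x)$ from unmarked draws to each block probe $\omega$. The total moved is at most $2\eta MW\le1/2$. To allow for the unknown cell probabilities, we use the bonus

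$$H=\sum_\omega\nu_\omega\min\{1,4\varepsilon\|Mr_\omega\|\}\,h_\omega.$$

### 3.6. The Update

Let $\mathcal P$ be the convex set of pairs $(P,\Pi)$ in which $P$ is as in Section 3.3 and $\Pi=(\Pi_{ij})_{1\le i\le j\le n}$. Here $\Pi_{ij}$ is a distribution over nondecreasing policies for components $i$ and $j$, whose value at each $x$ has the law of $(z_i,z_j)$ given $z_0=x$ under $P$. With $\mathrm{Ent}$ denoting Shannon entropy, the regularizer is

$$\Phi(P,\Pi)=-\frac1\eta\sum_{|I|\le4}\mathrm{Ent}(P_I)-\frac1{K\eta}\sum_{i\le j}\mathrm{Ent}(\Pi_{ij}).$$

The first sum controls the block probes. The second controls the point probes, whose variance under the first would grow with $M$.

**Algorithm 1** (one epoch)

**for** each round $t$ of the epoch **do**

1. Let $(P_t,\Pi_t)$ minimize $\Phi(P,\Pi)+\sum_{s=\tau}^{t-1}\langle P,\widehat G_s-H_s\rangle$ over $\mathcal P$.
2. From $P_t$, construct $Q_t$, the probes and the bonus $H_t$.
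3. Observe the cell $x$, draw the action as in Section 3.5, and observe $L_t$.
4. For block probe $\omega$, set $\widehat G_t=L_tc_{\omega,x}/(\alpha v_\omega+2\eta)$.
5. For point probe $(\theta,b)$, set $\widehat G_t=L_tM\mathbf 1_{A_\theta}\mathbf 1\{y=x\}/(\alpha p_\theta(x))$.
6. For an unmarked draw, set $\widehat G_t=0$.

**end for**

Among laws with given marginals on consecutive pairs of cells, the Markov chain has the largest entropy, and its entropy is concave in those marginals. Each $\Pi_{ij}$ can thus be represented by $O(MK^4)$ variables. Step 1 is therefore a convex program of polynomial size.

## 4. Regret Analysis

One more lemma bounds the effect of the unknown cell probabilities. Write $f^\circ(x,a)=f(x,a)-f(x,(1,\dots,1))$.

**LEMMA 7.** *Assume (1). Let $f:\mathcal Z\to[0,1]$ be submodular and let $(P,\Pi)\in\mathcal P$. Let $P^*$ be the law of $(x,\pi(x))$, where $x$ is uniform and $\pi$ is an independent random nondecreasing policy. Then:*

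*(a) $|\langle P,G_1^{\xi f^\circ}\rangle|\le\langle P,H\rangle$ and $|\langle P^*,G_1^{\xi f^\circ}\rangle|\le\langle P^*,H\rangle$.*

*(b) $\langle P,H\rangle=\widetilde O(n^7\varepsilon)$.*

*(c) $|\langle Q-P^*,\xi f^\circ\rangle|+|\langle P-P^*,G_2^{\xi f^\circ}\rangle|=\widetilde O(n\varepsilon)$.*

*Proof of Theorem 1.* An epoch played arbitrarily costs $O(\sqrt{K\tau})$. In any other epoch, failure of (1) costs at most $1$ in expectation. Condition on a history for which (1) holds, and take $\pi^*$ from Lemma 1.

Let $\pi$ equal $\pi^*$ with probability $1-1/\tau$, and otherwise a uniformly random constant policy. This change costs at most $1$. The induced pair $(P^*,\Pi^*)$ belongs to $\mathcal P$, because $M,K\le\tau$.

*One round.* Drop the index $t$, and let $\mathbb E_t$ denote expectation given the past and $f=f_t$. The expected regret against $\pi$ in this round is at most

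$$\langle Q-P^*,(1+\xi)f\rangle+4\eta W,$$

where the last term pays for the moved probability. By (4) and the sampling probabilities, $\mathbb E_t\widehat G=G^{(1+\xi)f}=G^f+G^{\xi f}$.

A function $g$ of the context alone satisfies $G^g=g$ and has the same mean under $P$, $P^*$ and $Q$. We may therefore replace $\xi f$ by $\xi f^\circ$ in differences of these means. Lemmas 6 and 7 give

$$\begin{aligned}\langle Q-P^*,(1+\xi)f\rangle&\le\langle P-P^*,G^f\rangle+\widetilde O(n\varepsilon)\\&\le\mathbb E_t\langle P-P^*,\widehat G\rangle+\langle P,H\rangle+\langle P^*,H\rangle+\widetilde O(n\varepsilon)\\&\le\mathbb E_t\langle P-P^*,\widehat G-H\rangle+\widetilde O(n^7\varepsilon).\end{aligned}\tag{5}$$

*Summing over rounds.* We use the standard bound for follow-the-regularized-leader (Lattimore and Szepesvári 2020, Chapter 28). Consider a compact convex set of tuples $(u_j)$ of probability vectors that contains a strictly positive tuple. Take the regularizer $-\sum_j\mathrm{Ent}(u_j)/\eta_j$ and losses $\sum_j\langle u_j,g_{t,j}\rangle$ with $\eta_jg_{t,j}\ge-1$. Then the regret is at most

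$$\text{range of the regularizer}+\sum_t\sum_j\eta_j\langle u_{t,j},g_{t,j}^2\rangle.\tag{6}$$

Here the vectors are the $P_I$, with rate $\eta$, and the $\Pi_{ij}$, with rate $K\eta$. An equal mixture of a uniform constant policy and a uniform nondecreasing policy gives a strictly positive tuple. Two components have at most $(M+1)^{2K}$ nondecreasing policies, so $\Phi$ has range $O(m^4\log\tau/\eta)$.

Assign each term of $H$, and any block-probe estimate, to a marginal $P_I$ on which it is defined. Such an estimate has $\eta|\widehat G|\le1/2$, and the weights in $H$ sum to at most $W\le1/(2\eta)$. A point-probe estimate contributes

$$\frac{L_t}{\alpha p_\theta(x)}\,\Pi_{ij}\{\pi':(x,\pi'(x))\in A_\theta\},$$

where $i,j$ are the action components that define $A_\theta$, with $i=j$ if there is only one. This is a nonnegative loss on $\Pi_{ij}$. Hence (6) applies.

We bound its quadratic terms using $(s+s')^2\le2s^2+2s'^2$. The bonus contributes at most $\langle P,H\rangle$ per round. Since $\langle P,c_{\omega,x}^2\rangle\le v_\omega$ and $M\mu_x\le2$, the block probes contribute in expectation at most

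$$2\eta\sum_{\omega,x}\mu_x\nu_\omega Mr_\omega(x)\frac{v_\omega}{\alpha v_\omega+2\eta}\le\frac{4\eta W}\alpha.$$

The point probes contribute in expectation at most

$$K\eta\sum_{\theta,x:\,p_\theta(x)>0}\mu_x\,\alpha\nu_0p_\theta(x)\,\frac{p_\theta(x)}{(\alpha p_\theta(x))^2}\le\frac{K\eta R}\alpha\le\frac{\eta W}{\alpha}.$$

Combining these bounds with (5) and Lemma 1, the regret of the epoch is

$$\widetilde O\Big(\frac{m^4}\eta+\frac{\eta W\tau}\alpha+n^7\varepsilon\tau+\frac\tau M\Big).$$

We have $1/\eta=\widetilde O(n^2\sqrt{K\tau})$, $\eta W\tau\le\sqrt{K\tau}/m$ and $1/\alpha=\widetilde O(n^8)$. The display is therefore $\widetilde O(n^7\sqrt{K\tau})$. The argument, including Lemma 1, applies equally to an initial segment of the epoch. Summing over the dyadic epoch lengths completes the proof. □

## 5. Conclusion

With i.i.d. scalar contexts, Topkis's conditions make learning a policy for $n$ components as easy as a $K$-armed bandit, up to logarithms and a polynomial in $n$. We have not optimized that polynomial, and we prove no matching lower bound in $n$. The convex programs have polynomial size but are too large for routine use. Finding the optimal dependence on $n$, and a practical algorithm, remain open.

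## References

Arora S (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45(5).

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Bach F (2019) Submodular functions: From discrete to continuous domains. *Math. Programming* 175.

Bakhtiari A, Jamieson K, Lattimore T, Ratliff L (2026) Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

Balseiro S, Golrezaei N, Mahdian M, Mirrokni V, Schneider J (2019) Contextual bandits with cross-learning. *NeurIPS*.

Bartal Y (1996) Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.

Bubeck S, Lee YT, Eldan R (2017) Kernel-based methods for bandit convex optimization. *STOC*.

Devanur NR, Dughmi S, Schwartz R, Sharma A, Singh M (2013) On the approximation of submodular functions. arXiv:1304.4948.

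Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript.

Hazan E, Kale S (2012) Online submodular minimization. *J. Machine Learning Res.* 13.

Kumar R, Schneider J, Sivan B (2024) Strategically-robust learning algorithms for bidding in first-price auctions. *EC*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art*.

Schneider J, Zimmert J (2023) Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*.

Slivkins A (2014) Contextual bandits with similarity information. *J. Machine Learning Res.* 15.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2).

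## Appendix A: Proof of Theorem 2

Take $T\ge2$ and $K=\lceil T^{1/(d+2)}\rceil$, and restrict the actions to $\{1/K,\dots,1\}^n$. Rounding a policy upward costs at most $CT/K$. For $d=1$, Theorem 1 now gives the result.

For $d\ge2$, divide the context space into cubes of side $1/K$. A *diagonal* is a maximal sequence of cubes related by translation by $(1/K,\dots,1/K)$. There are at most $dK^{d-1}$ diagonals. Within a diagonal, every point of an earlier cube is below every point of a later cube. The penalties averaged over cubes therefore satisfy Assumptions 1 and 2, with position along the diagonal as a scalar context.

Run one copy of Algorithm 1 per diagonal. Conditionally on the sequence of diagonals visited, each copy sees i.i.d. contexts. By Theorem 1 and Cauchy–Schwarz, the regret against any policy that is constant on cubes is $\widetilde O(n^7\sqrt{dK^dT})$.

It remains to compare such policies with arbitrary ones. Let $\bar\ell=T^{-1}\sum_t\mathbb E\ell_t$. On each cube, use the least grid minimizer of $\bar\ell$ at the lower corner. In the Lipschitz case this loses $O_{d,C}(1/K)$ per round. In the bounded-density case, apply (7) below with $l$ and $r$ the extreme corners of a cube. Those bounds sum to at most $1$ along each diagonal, so the loss per round is at most $CK^{-d}\cdot dK^{d-1}=Cd/K$. The choice of $K$ gives the stated rate. □

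## Appendix B: Proof of Theorem 3

We extend the idea of Gong and Johnson's Theorem 3 to $d$ dimensions. Let $1/h=\lceil T^{1/(d+2)}\rceil$, and divide $[0,1]^d$ into cubes $S$ of side $h$. Put $g_S(x)=\operatorname{dist}_\infty(x,\partial S)/(2d)$ on $S$, and $g_S=0$ elsewhere. For independent uniform signs $\sigma_S$, define

$$\gamma(x)=\frac14+\frac1{2d}\sum_ix_i+\sum_S\sigma_Sg_S(x),\qquad\ell(x,a)=\frac14+\frac12|a_1-\gamma(x)|.$$

The function $\gamma$ is Lipschitz, takes values in $[0,1]$, and is nondecreasing in each coordinate. Since the absolute value is convex, Assumption 2 holds. Assumption 1 holds because only $a_1$ matters. Let the observations be Bernoulli with mean $\ell\in[1/4,3/4]$.

Flipping $\sigma_S$ changes the mean only on $S$, and by at most $h/4$. The KL divergence between the two transcripts is thus at most $Th^d\cdot h^2/3\le1/3$. By Pinsker's inequality, the histories before any round can be coupled to agree with probability at least $1/2$.

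When they agree, give both instances the same fresh context $x$ and the same action. If $x\in S$, the two instantaneous regrets sum to at least $g_S(x)$. Averaged over the signs, cube $S$ therefore contributes at least $(T/4)\int g_S=\Omega_d(Th^{d+1})$. There are $h^{-d}$ cubes, so some choice of signs gives regret $\Omega_d(Th)$. □

## Appendix C: Proof of Lemma 1

The cells are ordered, so both assumptions pass to $f=f_t$. For $x\le y$ they give

$$f(y,a\vee a')-f(y,a')\le f(x,a\vee a')-f(x,a')\le f(x,a)-f(x,a\wedge a').$$

This is submodularity on $\mathcal Z$.

Consider a proper interval $I$ of $sM$ cells. Its probability has the $\mathrm{Beta}(s\tau,(1-s)\tau)$ distribution, and $s\tau\ge\sqrt\tau/2$. Chernoff bounds and a union bound show that, with probability at least $1-1/\tau$, all intervals satisfy

$$|\mu(I)-s|\le C_0\sqrt{s\log\tau/\tau}\le\varepsilon(s+2/K)=\varepsilon\|\mathbf 1_I\|.$$

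For single cells, the first inequality gives $|\xi_x|\le1$ once $\tau\ge\tau_0$. Now decompose the positive and negative parts of $g$ into level sets, and each level set into maximal intervals. The norms add under this decomposition, which proves (1).

Finally, let $\bar\ell$ be the time average of the expected penalties in the epoch, given the earlier history. It satisfies both assumptions, so its least minimizer $a^*(u)$ is nondecreasing in the original context $u$ (Topkis 1978). For $l\le u\le r$, write $a=a^*(l)$, $b=a^*(u)$ and $a'=a^*(r)$. With $\mathbf 1$ the largest context, decreasing differences and the optimality of $a'$ give

$$0\le\bar\ell(u,a)-\bar\ell(u,b)\le\bar\ell(r,a)-\bar\ell(r,b)\le\bar\ell(r,a)-\bar\ell(r,a')\le\bar\ell(\mathbf 1,a)-\bar\ell(\mathbf 1,a').\tag{7}$$

On the cell with endpoints $l$ and $r$, let $\pi^*$ play $a^*(l)$. The right sides of (7) telescope over the cells to at most $1$, and each cell has probability at most $2/M$. Since $x_t$ is independent of $\ell_t$, the policy $\pi^*$ loses at most $2/M$ per round on average against any fixed policy. □

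## Appendix D: Proof of Lemma 2

Let $z^0<z^1<\cdots$ be the chain, with $e_k$ the step into $z^k$. Then $f(z)-f(z^0)=\sum_k[f(z\wedge z^k)-f(z\wedge z^{k-1})]$. The $k$th term vanishes if $\chi_{e_k}(z)=0$. Otherwise submodularity makes it at least $f(z^k)-f(z^{k-1})$. Hence $\Delta=f-\psi$ is nonnegative, submodular, and zero on the chain.

Let $\Delta_{ij}(b,c)=\min\{\Delta(z):z_i=b,\ z_j=c\}$. Taking the meet and join of minimizers shows that $\Delta_{ij}$ is submodular. Give the pair of steps $(i,b),(j,c)$ the weight

$$\Delta_{ij}(b,c-1)+\Delta_{ij}(b-1,c)-\Delta_{ij}(b,c)-\Delta_{ij}(b-1,c-1)\ge0.$$

Then $\Delta_{ij}-\Gamma_{ij}$ has zero mixed differences, so it is a function of $b$ plus a function of $c$. It vanishes on the projected chain, which takes each step of both coordinates, one at a time. It is therefore identically zero. Thus $\Gamma_{ij}=\Delta_{ij}\le\Delta$.

For the upper bound, fix $z$ and let $z^{ij}$ attain $\Delta_{ij}(z_i,z_j)$. Then $z=\bigvee_i\bigwedge_{j\ne i}z^{ij}$. A nonnegative submodular function is subadditive under both joins and meets. Hence $\Delta(z)\le\sum_{i\ne j}\Delta_{ij}(z_i,z_j)=2\sum_{i<j}\Gamma_{ij}(z)$. □

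## Appendix E: Proof of Lemma 3

The second inequality holds because $\preceq$ is preserved by mixtures. For the first, apply Lemma 2 to an admissible ordering sorted by $q$. Its chain supports $P^\uparrow$, so $F(P)=\langle P,\psi\rangle$. By Lemma 2 and (2),

$$V(P)-F(P)\le2\sum_{i<j}\langle P,\Gamma_{ij}\rangle.\tag{8}$$

Fix an ordered pair $(i,j)$, and let $Q^{ij}=\sum_\theta P(A_\theta)P_\theta^\uparrow$, summed over its layers. For steps $e=(i,b)$ and $e'=(j,c)$, consider the events

$$S=\{z_i<b,\ z_j\ge c\},\qquad S'=\{z_i\ge b,\ z_j<c\}.$$

Every point of $S'$ has depth at least $P(S)>0$. A point $z\in S$ has depth at most $P(\{z'\in S:z'_i<z_i\})$. Splitting $S$ at a median of coordinate $i$ shows that at least half its mass lies on points of depth at most $P(S)/2$.

A layer containing such a point misses $S'$. For that layer, $P_\theta^\uparrow(S)=(P_\theta(S)-P_\theta(S'))_+=P_\theta(S)$. Consequently $Q^{ij}(S)\ge P(S)/2$.

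Since $Q^{ij}$ has the one-coordinate marginals of $P$, Lemma 2 gives

$$\langle Q^{ij},f\rangle-F(P)=\langle Q^{ij},f-\psi\rangle\ge\frac12\sum w(e,e')\langle P,(1-\chi_e)\chi_{e'}\rangle.$$

The sum is over steps $e$ of coordinate $i$ that precede steps $e'$ of coordinate $j$. Summing over ordered pairs and using (8) yields a total of at least $(V(P)-F(P))/4$. The claim follows because $\nu_0/4\ge2\kappa$. □

## Appendix F: Proof of Lemma 4

Every nonzero block mass and every nonzero $\rho$-distance is at least $\delta$, because the corresponding event, intersected with $A_\theta$, involves at most four coordinates.

*Part (a).* Start with one block. Whenever a wide block violates the condition, split it into a median cell and the parts on either side. Each side part has at most half the mass.

A block that is split has positive mass. Those with mass in $(2^{-s-1},2^{-s}]$ are pairwise disjoint, and each has $I_B\subseteq[q_e-2^{1-s},q_e+2^{1-s}]$ for some action step $e$. There are thus at most eight for each $s$ and $e$. At most $8nKR$ splits occur, leaving at most $1+16nKR\le J$ blocks.

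*Part (b).* Draw $U$ uniformly from $[0,1)$ and put $h_r=2^{1-r}$. The *windows* of level $r$ are the intervals $[kh_r-U,(k+1)h_r-U)$, for $k\in\mathbb Z$. At level $0$, all coarse steps form one class.

For $r=1,\dots,R$, split each class according to the level-$r$ window containing $q_e$. Then split each part into the connected components of the graph that joins steps at distance at most $Dh_r$. List the components in the left window before those in the right window, with a fixed rule within a window.

Steps of one coordinate that share a window stay in one class. So each window contains at most $m$ classes, and a window containing $\bot$ or $\top$ contains only one. A level-$r$ class has diameter at most $m(D+1)h_r\le2mDh_r$. At level $R$ this is less than $\delta$, so the diameter is zero.

Order each final class admissibly. The resulting tour is admissible, because steps of one coordinate are separated only by windows. As $U$ varies, the tour changes only when a window boundary crosses some $q_e$, which happens polynomially many times.

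For (i), suppose $e$ precedes $e'$ and $q_e>q_{e'}$. They must have been separated into different components of one window, at some level $r$. Hence $\rho(e,e')>Dh_r\ge D(q_e-q_{e'})$.

For (ii), consider a class of level $r$. For $r\le s<R$, it contains at most $2mh_r/h_s$ classes of level $s+1$. It therefore contains at most that many consecutive pairs whose last common class has level $s$. Each such pair has distance at most $2mDh_s$, so the tour has length at most $4m^2DRh_r$ within the class.

If $\rho(e,e')=0$, the two steps share a final class and (ii) is immediate. Otherwise let $r<R$ be the level of their last common class. Either $\rho(e,e')>Dh_{r+1}$, or a window boundary of level $r+1$ separates them. For fixed $r$, the latter has probability at most $|q_e-q_{e'}|/h_{r+1}$. Thus

$$\mathbb Eh_r\le2\rho(e,e')/D+2R|q_e-q_{e'}|\le3R\rho(e,e').$$

Multiplying by $4m^2DR$ proves (ii). □

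## Appendix G: Proof of Lemma 5

We first show that, in every extended tour,

$$e\text{ precedes }e'\quad\Longrightarrow\quad\rho(e,e')\ge\tfrac D3(q_e-q_{e'}).\tag{9}$$

Assume $q_e>q_{e'}$, so the steps lie in different coordinates. If both are coarse, Lemma 4 applies.

Suppose instead that $e$ is interior to a block $B$ and $e'$ is an action step. Lemma 4(a) gives $s:=q_{e_B^-}-q_{e'}\ge P_\theta(B)$. Since $e_B^-$ precedes $e'$, we have $\rho(e_B^-,e')\ge Ds$. Hence $\rho(e,e')\ge(D-1)s$, while $q_e-q_{e'}\le2s$. The case in which $e'$ is interior is symmetric, using $e_B^+$. This proves (9).

*The exploration measure.* We claim that all steps satisfy

$$E_\theta(\chi_e\ne\chi_{e'})\le3\Lambda\rho(e,e').\tag{10}$$

For coarse steps, the left side is the expected tour length between them, which is at most $\Lambda\rho(e,e')$. In particular $E_\theta(B)\le\Lambda P_\theta(B)$. By the choice of $r_B$, the context marginal of $E_\theta$ is then at most $\Lambda$ times that of $P_\theta$. This covers pairs of context steps.

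If $e$ is interior to $B$ and $e'$ is an action step, Lemma 4(a) gives $P_\theta(B)\le\rho(e,e')$. The left side of (10) is then at most $\Lambda\rho(e_B^-,e')+\Lambda P_\theta(B)\le3\Lambda\rho(e,e')$, as claimed.

Applying (10) to consecutive steps of one coordinate shows that the marginals of $\beta E_\theta$ are at most those of $P_\theta$. So $Q_\theta$ is well defined. To compare distances, suppose $s=q_{e'}-q_e\ge0$, and put

$$u=\beta E_\theta(\chi_e=1,\chi_{e'}=0),\qquad v=\beta E_\theta(\chi_e=0,\chi_{e'}=1).$$

Then $\rho_{Q_\theta}(e,e')=u+v+|s-u+v|$, and (10) gives $u+v\le\rho(e,e')/4$.

If $v=0$, this distance is $\max\{s,2u-s\}\le\rho(e,e')$. If $v>0$, some extended tour puts $e'$ before $e$, because every point charged by $E_\theta$ lies on the chain of an extended tour. Then (9) gives $s\le\rho(e,e')/2$, and the distance is at most $s+2(u+v)\le\rho(e,e')$. Hence $Q_\theta\preceq P_\theta$.

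*The greedy function.* Apply Lemma 2 to the extended tour. By (2) and (9),

$$\langle P_\theta^\uparrow,(1-\chi_e)\chi_{e'}\rangle=(q_e-q_{e'})_+\le\tfrac6D\langle P_\theta,(1-\chi_e)\chi_{e'}\rangle$$

whenever $e$ precedes $e'$. Therefore

$$F(P_\theta)-\langle P_\theta,\psi_\theta\rangle=\langle P_\theta^\uparrow,f-\psi_\theta\rangle\le\frac{12}D\sum_{i<j}\langle P_\theta,\Gamma_{ij}\rangle.$$

Fix $i<j$. Condition $P_\theta$ on $(z_i,z_j)$, replace each conditional by its comonotone distribution, and mix again. Since $P_\theta$ is 4-local, this gives a distribution $Q'\preceq P_\theta$ with the same $(i,j)$ marginal. Thus

$$\langle P_\theta,\Gamma_{ij}\rangle=\langle Q',\Gamma_{ij}\rangle\le\langle Q',f-\psi_\theta\rangle\le V(P_\theta)-\langle P_\theta,\psi_\theta\rangle.$$

There are at most $m^2/2$ pairs, and $6m^2/D=\kappa$. □

## Appendix H: Proof of Lemma 7

We use three facts about the norm.

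First, if $u:[M]\to[-1,1]$ is monotone, then $\|gu\|\le2\|g\|$. Indeed, $u$ varies by at most $2$, and $\max|g|$ is at most half the variation of $g$. This applies to $u=f^\circ(\cdot,b)$ for every $b$.

Second, if $0\le g\le1$ and $I_1,\dots,I_N$ are disjoint intervals, then

$$\sum_k\|g\mathbf 1_{I_k}\|\le\|g\|+2N/K.\tag{11}$$

Third, $\|p_\theta\|\le5$. A nondecreasing policy $\pi'$ for two components has at most $2K$ constant pieces, and on each piece the depth of $(x,\pi'(x))$ is monotone in $x$. So $\{x:(x,\pi'(x))\in A_\theta\}$ is a union of at most $2K$ intervals, and its indicator has norm at most $5$. By the definition of $\mathcal P$, the function $p_\theta$ is an average of such indicators. The same bound holds for $p_\theta^*(x)=P^*(A_\theta\mid z_0=x)$.

*Part (a).* Both $f^\circ(x,b_\omega)$ and $c_{\omega,x}(z)$ are monotone in $x$. By (1) and the first fact,

$$\Big|\sum_xr_\omega(x)\xi_xf^\circ(x,b_\omega)c_{\omega,x}(z)\Big|\le\min\{1,4\varepsilon\|Mr_\omega\|\}\,h_\omega(z).$$

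Both sides depend on the same set of at most four coordinates. We may therefore take means under $P$ or $P^*$ and sum with weights $\nu_\omega$.

*Part (b).* Write $s_{\theta,B}=P(A_\theta)P_\theta(B)$. By Lemma 5, the probes of layer $\theta$ in block $B$ have $\sum\nu_\omega v_\omega\le\nu_0(\Lambda+2)s_{\theta,B}$. When $s_{\theta,B}>0$, we have $Mr_B=p_\theta\mathbf 1_B/s_{\theta,B}$. Hence (11) gives

$$\langle P,H\rangle\le4\varepsilon(\Lambda+2)\nu_0\sum_{\theta,B}\|p_\theta\mathbf 1_B\|\le4\varepsilon(\Lambda+2)R(5+2J/K)=\widetilde O(n^7\varepsilon).$$

*Part (c).* Call $\lambda(b\mid x)$ *simple* if it is a mixture of partial policies, each defined on at most $2J$ disjoint intervals and constant on each of them. If $\lambda$ is simple, $0\le g\le1$ and $\|g\|\le5$, then (1), (11) and the first fact give

$$\Big|\frac1M\sum_x\xi_xg(x)\sum_b\lambda(b\mid x)f^\circ(x,b)\Big|\le2\varepsilon(5+4J/K).\tag{12}$$

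The conditional action laws of $P^*$, and of any comonotone measure, are mixtures of nondecreasing policies. Such policies have at most $nK$ pieces, so (12) applies to $P^*$ and $P^\uparrow$ with $g=1$.

Under $Q_\theta$, the conditional probability of using $\beta E_\theta$ depends only on the block, as does the action law when it is used. Otherwise the action follows a mixture of nondecreasing policies. The conditional law of $Q_\theta$ is thus a mixture of policies with at most $J+nK$ pieces, and (12) applies with $g=p_\theta$.

Finally, $\lambda_\theta$ is simple because $b(y)$ has at most two pieces per block. So (12) applies to the terms of $G_2^{\xi f^\circ}$, with $g=p_\theta$ and with $g=p_\theta^*$. The weights $\nu_0$ sum to at most $R$ over all layers. Adding these bounds gives $O(\varepsilon nR^2)$. □
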